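# Optimal complexity of variational inequalities with a one-sided Lipschitz operator and a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search in the extragradient method of Thong and Gibali tests only an upper bound on $\langle Ax-Ay,x-y\rangle$. We determine the cost of solving a variational inequality in a real Hilbert space when this one-sided Lipschitz bound, with constant $L$, replaces Lipschitz continuity. We assume that a Minty solution lies within distance $R$ of the starting point and that $\|Ax\|\le M$ on a prescribed ball. No continuity is required. For deterministic methods in infinite dimension and small $\varepsilon$, reaching a natural residual $\varepsilon$ takes $\Theta(L^2R^2M^2\varepsilon^{-4})$ evaluations of $A$ on the worst feasible set, and the Thong–Gibali method attains this order. Without constraints the complexity is $\Theta(L^2R^2\varepsilon^{-2}\log(M/\varepsilon))$, and it is attained by a new method. The upper bounds cover pseudo-monotone operators. The lower bounds are proved for the larger class of operators with a Minty solution.

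**Mathematics Subject Classification.** 47J20, 47J25, 65K15, 90C60.

**Keywords.** Extragradient method, variational inequality, one-sided Lipschitz operator, Minty solution, oracle complexity, Lipschitz retraction.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:C\to H$. We study the variational inequality (VI) of finding $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1.1}$$

A point $p\in C$ is a *Minty solution* if

$$\langle Ax,x-p\rangle\ge 0\quad\forall x\in C. \tag{1.2}$$

When $A$ is pseudo-monotone, every solution of (1.1) satisfies (1.2). It is through (1.2) that pseudo-monotonicity enters the Fejér estimates for projection methods; see, e.g., [15, 16].

The extragradient method of Korpelevich [7] needs a Lipschitz constant of $A$. Iusem [6] avoided this by a line search on $\|Ax_n-Ay_n\|$. Thong and Gibali [16] replaced the norm by an inner product and obtained the following scheme.

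**Algorithm 1.1** ([16, Algorithm 3.1]).

**Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in C$.

**Iterative Steps:**

**Step 1.** Set $y_n=P_C(x_n-\lambda_nAx_n)$, where $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2. \tag{1.3}$$

Stop if $y_n=x_n$.

**Step 2.** Set

$$x_{n+1}=P_C(x_n-\beta_nAy_n),\qquad \beta_n=\frac{1-\mu}{\gamma}\,\frac{\|x_n-y_n\|^2}{\|Ay_n\|^2}.$$

They proved weak convergence for pseudo-monotone operators that are sequentially weakly continuous and uniformly continuous on bounded sets. No rate was given.

The test (1.3) holds for all pairs of points with the step $\mu/L$ exactly when

$$\langle Ax-Ay,x-y\rangle\le L\|x-y\|^2\quad\forall x,y\in C. \tag{1.4}$$

This one-sided Lipschitz condition is familiar from stiff differential equations [5]. For gradients of convex functions on $H$ it is equivalent to Lipschitz continuity. In general it puts no restriction on a skew-symmetric linear part, and it allows $A$ to jump. So we ask: *what does it cost to solve (1.1) under (1.2) and (1.4), and is Algorithm 1.1 the right method for this class?*

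The closest rates are those of Dang and Lan [3]. Assuming that solutions are Minty solutions, they obtained $O(\varepsilon^{-2})$ iterations for Lipschitz operators, $O(\varepsilon^{-2/\nu})$ for $\nu$-Hölder operators, and convergence without a rate for continuous ones. Anagnostides et al. [1] gave an ellipsoid method for Lipschitz operators in $\mathbb R^d$ with a Minty solution. Soleymani et al. [14] dispensed with continuity by assuming a resolvent oracle. The costs of these two methods grow with $d$. For monotone operators, nearly matching bounds under a different relaxation of Lipschitz continuity appear in [13]. We know of no earlier complexity bounds for the class defined by (1.2) and (1.4).

We answer the question up to absolute constants. Suppose that a Minty solution lies within distance $R$ of $x_0$ and that $\|Ax\|\le M$ on the ball specified in Condition 3.3. The table gives the number of evaluations of $A$ needed to reach a natural residual $\varepsilon$.

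| Operator | $C=H$ | Worst closed convex $C$ |
|---|---|---|
| $L$-Lipschitz [3] | $O(L^2R^2/\varepsilon^2)$ | $O(L^2R^2/\varepsilon^2)$ |
| One-sided $L$-Lipschitz | $\Theta\big(\frac{L^2R^2}{\varepsilon^2}\log\frac M\varepsilon\big)$ | $\Theta\big(\frac{L^2R^2}{\varepsilon^2}\cdot\frac{M^2}{\varepsilon^2}\big)$ |

The lower bounds in the second row hold for all deterministic methods, in an infinite-dimensional separable space, when $\varepsilon$ is at most a small constant times $\min\{M,LR\}$. The hard feasible set depends on $L,M,R,\varepsilon$, but the method knows it and projections are free.

Thus Algorithm 1.1, with suitable parameters, is optimal over arbitrary feasible sets. Also, in contrast with the Lipschitz case, constraints essentially square the cost. The $\varepsilon^{-4}$ upper bound is a quantitative reading of an estimate in [16]. Our contributions are the two lower bounds and the unconstrained method. We do not claim the lower bounds for the subclass of pseudo-monotone operators.

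Section 2 collects the tools. Section 3 contains the two upper bounds, the lower bounds and an example. Section 4 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Definition 2.1.**

1. The operator $A$ is *one-sided $L$-Lipschitz* if (1.4) holds.
2. The operator $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$.
3. The *natural residual* at $x\in C$ is
$$\operatorname{res}(x)=2L\,\big\|x-P_C\big(x-\tfrac1{2L}Ax\big)\big\|.$$
It vanishes exactly at the solutions of (1.1), and it equals $\|Ax\|$ when $C=H$.
4. A *deterministic method* evaluates $A$ at points $z^1,z^2,\ldots\in C$. Each $z^k$ is an arbitrary function of $C,x_0,L,M,R,\varepsilon$ and $Az^1,\dots,Az^{k-1}$. The output is counted as one of these points.

**Lemma 2.2** ([4]). *The map $P_C$ is nonexpansive. For $x\in H$ and $y\in C$,*

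$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2.$$

**Lemma 2.3** ([2, 10]). *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

Let $P$ be the metric projection onto the unit ball of $\ell_2$. Fix a retraction as in Lemma 2.3 and compose it with $P$. This gives an absolute constant $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $\Pi:\ell_2\to\ell_2$ such that

$$\|\Pi u\|=1,\qquad\langle\Pi u,u\rangle\ge-1\quad\forall u\in\ell_2. \tag{2.1}$$

The inequality holds because $\Pi u=u/\|u\|$ when $\|u\|\ge1$.

**Lemma 2.4.** *Let $A:H\to H$ be one-sided $1$-Lipschitz. Let finitely many points $y_i$ satisfy $\langle Ay_i,y_i-w\rangle\ge0$ for some $w\in H$. Given weights $\pi_i\ge0$ with sum $1$, put*

$$c=\sum\pi_iy_i,\qquad g=\sum\pi_iAy_i,\qquad V=\sum\pi_i\|y_i-c\|^2.$$

*Then, for all $v\in H$,*

$$\langle A(c+v),v\rangle\le\langle g,v\rangle+\|g\|\,\|c-w\|+\|v\|^2+V.$$

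*Proof.* With $z=c+v$ we have

$$\langle Az,z-y_i\rangle\le\langle Ay_i,z-y_i\rangle+\|z-y_i\|^2\le\langle Ay_i,z-w\rangle+\|z-y_i\|^2.$$

Average these inequalities with the weights $\pi_i$. □

## 3. Main results

Fix $x_0\in C$ and $L,M,R,\varepsilon>0$. We work under the following assumptions.

**Condition 3.1.** The operator $A$ is one-sided $L$-Lipschitz on $C$.

**Condition 3.2.** There is a Minty solution $p$ with $\|p-x_0\|\le R$.

**Condition 3.3.** We have $\|Ax\|\le M$ for all $x\in C\cap B(x_0,2R+M/L)$.

*Remark 3.4.* If $\|Ax\|\le M$ on $C\cap B(x_0,3R)$, then Condition 3.3 holds once $L$ is increased to $\max\{L,M/R\}$. Hence the conditions cover every pseudo-monotone, one-sided Lipschitz operator that is bounded on bounded sets and for which (1.1) is solvable.

### 3.1. Arbitrary feasible sets

**Theorem 3.5.** *Let Conditions 3.1–3.3 hold, and run Algorithm 1.1 with $\gamma=1/(2L)$ and $\mu=1/2$. Then each iteration uses two evaluations of $A$, and $\operatorname{res}(x_n)\le\varepsilon$ for some $n\le16L^2M^2R^2/\varepsilon^4$.*

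*Proof.* We follow [16, Lemma 3.5 and Theorem 3.9]. By Condition 3.1 the first trial step satisfies (1.3). Therefore $d_n:=\|x_n-y_n\|=\operatorname{res}(x_n)/(2L)$. Lemma 2.2 gives $\langle Ax_n,x_n-y_n\rangle\ge2Ld_n^2$, and so

$$\langle Ay_n,x_n-p\rangle\ge\langle Ay_n,x_n-y_n\rangle\ge Ld_n^2.$$

If $d_n>0$, it follows that $Ay_n\ne0$ and

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac{L^2d_n^4}{\|Ay_n\|^2}.$$

In particular $x_n\in B(x_0,2R)$. Then $d_n\le M/(2L)$, so $\|Ay_n\|\le M$ by Condition 3.3. Every iteration with $\operatorname{res}(x_n)>\varepsilon$ thus lowers $\|x_n-p\|^2$ by more than $\varepsilon^4/(16L^2M^2)$. □

### 3.2. The unconstrained problem

Let $C=H$. We assume $\varepsilon<M$, since otherwise $x_0$ is already acceptable. After dividing $A$, $M$ and $\varepsilon$ by $L$, we may take $L=1$. Put

$$\rho=\frac{\varepsilon}{1600},\qquad K=\max\Big\{16,\Big\lceil\log_2\frac M\rho\Big\rceil\Big\},\qquad\theta_j=\frac1{20}\Big(2^{-j/2}+\frac1K\Big).$$

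We have not tried to optimize the constants. **The computation halts as soon as it evaluates $A$ at a point $y$ with $\|Ay\|\le\varepsilon$.** The statements below describe the run until this happens.

The step of Algorithm 1.1 is short when $\|Ay_n\|$ is much larger than $\|Ax_n\|$. Without constraints we can use the large value as a new search direction and *increase* the radius.

**Procedure 3.6** (Expanding search).

**Input:** A point $z$ with $\|Az\|>\sqrt K\rho$. Set $u_0=z$.

**Iterative Steps:** For $j=1,2,\dots$ compute

$$s_j=\frac{2^{j-1}\|Az\|}{K},\qquad u_j=z-s_j\frac{Au_{j-1}}{\|Au_{j-1}\|}.$$

Stop at the first $j$ for which

$$\langle Au_j,z-u_j\rangle\ge\theta_js_j\|Au_j\|. \tag{3.1}$$

**Output:** $y=u_j$ and $\delta=\theta_js_j$.

**Algorithm 3.7.**

**Initialization:** Start from $x_0$.

**Iterative Steps:** From $x_n$, obtain $x_{n+1}$ in three steps.

**Step 1.** Set $z_0=x_n$. For $t=0,1,\dots$ evaluate $Az_t$ and proceed as follows.

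- If $\|Az_t\|\le\sqrt K\rho$, make a *plain step*: set $y_t=z_t$, $\delta_t=0$ and $\beta_t=1/K$.
- Otherwise make a *search step*: let $(y_t,\delta_t)$ be the output of Procedure 3.6 at $z_t$, and set $\beta_t=\delta_t/\|Ay_t\|$.

In both cases set $z_{t+1}=z_t-\beta_tAy_t$. Leave the loop once $K$ plain steps have been made or $\sum_t\delta_t^2>2\rho^2$.

**Step 2.** Set $\pi_t=\beta_t/\sum_s\beta_s$, $c=\sum_t\pi_ty_t$ and $g_0=Ac$. For $j=0,\dots,K-1$, as long as $g_j\ne0$, compute

$$v_j=78\rho\,\frac{g_j}{\|g_j\|},\qquad g_{j+1}=\frac{A(c+v_j)+A(c-v_j)}2.$$

**Step 3.** Set $x_{n+1}=P_{C_n}x_n$, where

$$C_n=\{w\in H:\langle Ay,y-w\rangle\ge0\text{ for every point }y\text{ evaluated in Steps 1 and 2}\}.$$

Projections onto accumulated half-spaces were used for Minty problems by Ye and He [17], and averaged cuts serve as certificates in [1]. The logarithm has a classical counterpart: vector fields with bounded symmetric derivative are log-Lipschitz, but need not be Lipschitz (see [12]). Here only an upper bound on the symmetric part is available, and the failed tests (3.1) take the place of a lower bound.

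**Lemma 3.8.** *Let $A$ be one-sided $1$-Lipschitz, with $\|Ax\|\le M$ on $B(z,M/16)$. Then Procedure 3.6 evaluates $A$ only in this ball and stops at an index $j\le K$. Moreover,*

$$j\le\frac{800K\delta^2}{\rho^2},\qquad\frac{\delta}{\|Ay\|}\,\|y-z\|^2\le40\delta^2. \tag{3.2}$$

*Proof.* Translate so that $z=0$, and put

$$k_j=\frac{\|Au_j\|}{s_j},\qquad a_j=\frac{\langle Au_j,-u_j\rangle}{s_j\|Au_j\|}\le1.$$

The test (3.1) fails exactly when $a_j<\theta_j$. Applying (1.4) to $u_1$ and $0$ gives

$$a_1k_1\ge K-1. \tag{3.3}$$

Next apply (1.4) to $u_{j+1}$ and $u_j$. We have

$$\|u_{j+1}-u_j\|\le3s_j,\qquad\langle Au_j,u_{j+1}\rangle=-2k_js_j^2,\qquad\langle Au_{j+1},u_j\rangle\le2k_{j+1}s_j^2.$$

Expanding the inner product and dividing by $2s_j^2$ yields

$$(1+2a_{j+1})k_{j+1}\ge(1-a_j/2)k_j-9/2. \tag{3.4}$$

Suppose that the tests $1,\dots,j$ fail, with $j\le K$. Since $\theta_1<1/25$, (3.3) gives $k_1\ge25(K-1)$. By (3.4),

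$$k_{i+1}\ge(1-\theta_i/2-2\theta_{i+1})k_i-9/2\qquad(i<j).$$

As $\frac52\sum_{i\le K}\theta_i<\frac12$, we obtain

$$k_j\ge\tfrac{25}2(K-1)-\tfrac92K\ge7K. \tag{3.5}$$

We have $s_1\le M/16$. If $s_j\le M/16$ and the test $j$ fails, then

$$s_{j+1}=\frac{2\|Au_j\|}{k_j}\le\frac{2M}{7K}\le\frac M{16}.$$

So the trial points stay in the ball. If the test $K$ failed, (3.5) would give $\|Au_K\|\ge7\cdot2^{K-1}\|Az\|>2^K\rho\ge M$, which is impossible.

Let $j$ be the stopping index. Then $k_j\ge K/2$. This follows from (3.3) if $j=1$, and from (3.4), (3.5) and $a_j\le1$ if $j>1$. Since $\delta\ge s_j/(20K)$,

$$\frac{\delta}{\|Ay\|}\|y-z\|^2=\frac{\delta s_j}{k_j}\le40\delta^2.$$

Finally, $s_1^2>\rho^2/K$ gives

$$\delta^2\ge\frac{2^{-j}s_j^2}{400}=\frac{2^js_1^2}{1600}\ge\frac{j\rho^2}{800K}.\qquad\square$$

**Theorem 3.9.** *Let $C=H$ and $\varepsilon<M$, and let Conditions 3.1–3.3 hold. Then Algorithm 3.7, applied to the normalized problem, finds a point $y$ with $\|Ay\|\le\varepsilon$ after*

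$$O\Big(\Big(1+\frac{L^2R^2}{\varepsilon^2}\Big)\log\frac{2M}\varepsilon\Big)$$

*evaluations of $A$. The implied constant is absolute.*

*Proof.* We keep the normalization $L=1$ and argue in three claims.

**Claim 1.** *Each iteration is well defined, evaluates $A$ only in $B(p,R+M)$, and uses at most $3205K$ evaluations.*

Let $w$ satisfy $\langle Ay_t,y_t-w\rangle\ge0$. A plain step gives

$$\|z_{t+1}-w\|^2\le\|z_t-w\|^2+\rho^2/K.$$

In a search step, (3.1) gives $\langle Ay_t,z_t-w\rangle\ge\delta_t\|Ay_t\|$, and hence

$$\|z_{t+1}-w\|^2\le\|z_t-w\|^2-\delta_t^2.$$

There are at most $K$ plain steps. Therefore, if $\langle Ay_s,y_s-w\rangle\ge0$ for all $s<t$,

$$\|z_t-w\|^2+\sum_{s<t}\delta_s^2\le\|x_n-w\|^2+\rho^2. \tag{3.6}$$

The point $p$ lies in every $C_n$, so $\|x_n-p\|\le R$ by Lemma 2.2. Taking $w=p$ in (3.6) gives $\|z_t-p\|\le R+\rho$. By Condition 3.3, Lemma 3.8 applies at every search step. All evaluated points, including those of Step 2, lie within distance $R+79\rho+M/16\le R+M$ of $p$.

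By (3.2), a search step uses at most $1600K\delta_t^2/\rho^2$ evaluations, including the one at $z_t$. Hence the search steps other than the last use at most $3200K$ evaluations in total, and the last uses at most $K+1$. The plain steps use at most $K$ evaluations, and Step 2 uses at most $2K+1$.

**Claim 2.** *If iteration $n$ is completed without halting, then $\|x_{n+1}-x_n\|>\rho$.*

Suppose instead that $w:=x_{n+1}\in C_n$ satisfies $\|w-x_n\|\le\rho$. By (3.6),

$$\|z_t-w\|^2\le2\rho^2\ \text{ for all }t,\qquad\sum_t\delta_t^2\le2\rho^2.$$

So Step 1 ended because $K$ plain steps had been made, and $\sum_t\beta_t\ge1$. Let $z_T$ be its last point, and put $\sigma=13\rho$. The vector

$$g:=\sum_t\pi_tAy_t=\frac{z_0-z_T}{\sum_t\beta_t}$$

has norm at most $(1+\sqrt2)\rho\le\sigma$. By (3.2),

$$\sum_t\pi_t\|y_t-w\|^2\le4\rho^2+2\sum_t\beta_t\|y_t-z_t\|^2\le164\rho^2\le\sigma^2.$$

Consequently $\|c-w\|\le\sigma$ and $\sum_t\pi_t\|y_t-c\|^2\le\sigma^2$.

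Suppose that $g_j\ne0$, and note that $\|v_j\|=6\sigma$. Lemma 2.4, applied to the points $y_t$ with $v=v_j$, gives

$$\langle A(c+v_j),v_j\rangle\le44\sigma^2. \tag{3.7}$$

The vector $g_j$ is also an average of values of $A$. It is taken over the single point $c$ if $j=0$, and over the pair $c\pm v_{j-1}$ otherwise. In both cases the mean of the points is $c$ and $V\le36\sigma^2$. Lemma 2.4 with $v=-v_j$ therefore gives

$$\langle A(c-v_j),-v_j\rangle\le-5\sigma\|g_j\|+72\sigma^2. \tag{3.8}$$

Since $w\in C_n$, we have $\langle A(c\pm v_j),c\pm v_j-w\rangle\ge0$. Adding these two inequalities and using (3.7) and (3.8), we find

$$0\le2\sigma\|g_{j+1}\|-5\sigma\|g_j\|+116\sigma^2.$$

Thus $\|g_{j+1}\|\ge2\|g_j\|$ whenever $\|g_j\|\ge116\sigma=1508\rho$.

The algorithm did not halt at $c$, so $\|g_0\|>\varepsilon=1600\rho$. By induction $\|g_K\|>2^K\rho\ge M$. But $g_K$ is the average of two values of $A$, each of norm at most $M$ by Claim 1. This contradiction proves the claim.

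**Claim 3.** *At most $R^2/\rho^2$ iterations are completed.*

By Lemma 2.2 and Claim 2, each completed iteration satisfies $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\rho^2$, which proves the claim.

The total number of evaluations is therefore at most $3205K(1+R^2/\rho^2)$. Undoing the normalization gives the stated bound. □

### 3.3. Lower bounds

The hard operators have two components. The first is built from a tridiagonal map that reveals one coordinate per evaluation. This device, and the adaptive choice of coordinates used to hide it, are standard [8, 9, 11]. While the chain is unfinished, the first component satisfies (1.2) with room to spare.

We spend that room on a second component, built from $\Pi$, whose norm is $2\varepsilon$. In the constrained case a thin feasible set keeps the first component bounded, although its skew-symmetric part is very large.

**The chain.** Given an integer $N\ge1$, put

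$$q=\sqrt{1-\frac1{2N}},\qquad\nu=\frac1q-q,\qquad\omega=\frac R{q\sqrt{2N}},\qquad\xi=(\omega q^i)_{i\ge1}\in\ell_2.$$

Then

$$\|\xi\|=R,\qquad\omega\le\frac R{\sqrt N},\qquad\frac1{2N}\le\nu\le\frac1N.$$

Define the skew-symmetric operator $S$ on $\ell_2$ by $(S\zeta)_i=\zeta_{i+1}-\zeta_{i-1}$, with $\zeta_0=0$. We have $\|S+\nu I\|\le3$ and $(S+\nu I)\xi=\omega e_1$. Set

$$F\zeta=(S+\nu I)(\zeta-\xi)=(S+\nu I)\zeta-\omega e_1.$$

If $1\le k\le N$ and $\zeta_i=0$ for all $i\ge k$, then

$$(F\zeta)_i=0\ \text{ for }i>k,\qquad\|\zeta-\xi\|^2\ge q^{2N}R^2\ge R^2/2. \tag{3.9}$$

**The feasible set.** Let $X=\bigoplus_{i\ge1}X_i$, where $X_i=\ell_2(\mathbb N^i)$ has the orthonormal basis $\{e_v:v\in\mathbb N^i\}$. The indices $v$ are the vertices of a tree. For a branch $b\in\mathbb N^{\mathbb N}$, define the linear isometry

$$E_b:\ell_2\to X,\qquad E_b\zeta=\sum_{i\ge1}\zeta_i\,e_{(b_1,\dots,b_i)}.$$

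Let $Q$ be the closed convex hull of all the points $E_b\xi$, and let

$$D=\{x\in X:\operatorname{dist}(x,Q)\le\omega\}.$$

Then $Q\subset B(0,R)$, and $D$ is closed and convex with nonempty interior. An average of $m$ points $E_b\xi$ with distinct $b_1$ has norm $R/\sqrt m$, so $0\in Q$.

Call a linear isometry $U:\ell_2\to X$ *admissible* if $\|U-E_b\|\le\omega/R$ for some branch $b$.

**Lemma 3.10.** *If $U$ is admissible, then $U\xi\in D$ and $\|F(U^*x)\|\le8\omega$ for all $x\in D$.*

*Proof.* The first assertion follows from $\|U\xi-E_b\xi\|\le\omega$.

For any branch $b'$, the vector $E_b^*E_{b'}\xi$ is obtained from $\xi$ by keeping its first $k$ entries, where $0\le k\le\infty$ is the length of the common initial part of $b$ and $b'$. Its image under $F$ is $-\omega e_1$ if $k=0$, it is $0$ if $k=\infty$, and it is $-\xi_{k+1}e_k-\xi_ke_{k+1}$ otherwise. Since $F$ is affine and continuous, $\|F(E_b^*x')\|\le\sqrt2\,\omega$ for all $x'\in Q$.

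For $x\in D$ take $x'=P_Qx$. Then

$$\|U^*x-E_b^*x'\|\le\|x-x'\|+\|U-E_b\|\,\|x'\|\le2\omega.$$

Hence $\|F(U^*x)\|\le(\sqrt2+6)\omega\le8\omega$. □

**The operators.** Let $H=X\oplus\ell_2$, and let $C$ be either $D\times\ell_2$ or $H$. Given $\varphi:[0,\infty)\to(0,\infty)$ and $\chi:\ell_2\to[0,1]$, put $\kappa=8\Lambda\varepsilon/L$ and

$$G\zeta=\varphi(\|F\zeta\|)\,F\zeta,\qquad W(\zeta,u)=2\varepsilon\big[\chi(\zeta)\,\Pi(u/\kappa)+(1-\chi(\zeta))\,P(u/\kappa)\big].$$

For admissible $U$, define

$$A_U(x,u)=\big(UG(U^*x),\,W(U^*x,u)\big).$$

Note that

$$\langle G\zeta,\zeta-\xi\rangle=\nu\,\varphi(\|F\zeta\|)\,\|\zeta-\xi\|^2. \tag{3.10}$$

Also, $\|W\|\le2\varepsilon$, with equality where $\chi=1$. The second variable is unconstrained, so

$$\operatorname{res}(x,u)\ge\|W(U^*x,u)\|. \tag{3.11}$$

**Lemma 3.11.** *Assume that*

(a) *$G$ is one-sided $L/2$-Lipschitz;*

(b) *$\chi$ is $L/(16\varepsilon)$-Lipschitz;*

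(c) *$\langle G\zeta,\zeta-\xi\rangle\ge16\Lambda\varepsilon^2\chi(\zeta)/L$ for all $\zeta\in\ell_2$.*

*Then, for every admissible $U$, the operator $A_U$ satisfies Conditions 3.1 and 3.2 with $x_0=0$. Moreover, every solution of (1.1) is a Minty solution.*

*Proof.* By (b) and the choice of $\kappa$, the map $W$ is $L/4$-Lipschitz in each variable. Take two points of $H$ whose components differ by $h$ and $h'$. The left side of (1.4) is at most

$$\frac L2\|h\|^2+\frac L4(\|h\|+\|h'\|)\|h'\|\le L(\|h\|^2+\|h'\|^2).$$

This is Condition 3.1.

Let $(x^*,0)\in C$ with $U^*x^*=\xi$. By Lemma 3.10, $(U\xi,0)$ is such a point, and its norm is $R$. For any $(x,u)$, with $\zeta=U^*x$, (2.1) and (c) give

$$\langle A_U(x,u),(x-x^*,u)\rangle\ge\langle G\zeta,\zeta-\xi\rangle-2\varepsilon\kappa\chi(\zeta)\ge0.$$

So every such point is a Minty solution, and Condition 3.2 holds.

Now let $(x,u)$ solve (1.1). Testing with $(U\xi,u)$ and using (3.10) gives $U^*x=\xi$. By (c), $\chi(\xi)=0$. Testing with $(x,0)$ then gives $\langle P(u/\kappa),u\rangle\le0$, so $u=0$. Thus $(x,u)$ is one of the Minty solutions found above. □

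**Lemma 3.12.** *Fix $\varphi$, $\chi$ and a deterministic method. There is an admissible $U$ such that, on $A_U$, the first $N$ evaluation points $(x^k,u^k)$ satisfy $\|U^*x^k-\xi\|^2\ge R^2/2$.*

*Proof.* We choose the entries $b_i$ of a branch and unit vectors $f_i\in X_i$ one at a time, so that

$$\|f_i-e_{(b_1,\dots,b_i)}\|\le\omega/R,\qquad f_i\perp x^k\ \text{ for all }k\le\min\{i,N\}. \tag{3.12}$$

Such a choice is possible once the points $x^k$ involved are known. Indeed, their components in $X_i$ span a finite-dimensional subspace $Z$. The vectors $e_{(b_1,\dots,b_{i-1},m)}$ tend weakly to $0$ as $m\to\infty$, so their projections onto $Z$ tend to $0$ in norm. We take $b_i=m$ large, subtract this projection and normalize.

For $k\le N$, we choose $b_k$ and $f_k$ just after the method names $(x^k,u^k)$. Put

$$\zeta^k=(\langle f_1,x^k\rangle,\dots,\langle f_{k-1},x^k\rangle,0,0,\dots).$$

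By (3.9), $G\zeta^k$ is supported on the first $k$ coordinates. We give the method the value

$$\Big(\sum_{i\le k}(G\zeta^k)_if_i,\ W(\zeta^k,u^k)\Big).$$

After $N$ evaluations we choose the remaining $b_i$ and $f_i$, and define $U\zeta=\sum_i\zeta_if_i$. The spaces $X_i$ are mutually orthogonal, so $U$ is an isometry and $\|U-E_b\|\le\omega/R$.

By (3.12), $U^*x^k=\zeta^k$ for $k\le N$. Hence the values given to the method are exactly those of $A_U$. The estimate follows from (3.9). □

**Theorem 3.13.** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be separable and infinite-dimensional, let $x_0=0$, and let $0<\varepsilon\le c_0\min\{M,LR\}$.*

(i) *There is a closed convex set $C\ni0$ with nonempty interior, depending only on $L,M,R,\varepsilon$, such that for every deterministic method some operator satisfying Conditions 3.1–3.3 gives*

$$\operatorname{res}(z^k)>\varepsilon\quad\text{for all }k\le c_0\,\frac{L^2M^2R^2}{\varepsilon^4}.$$

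(ii) *If $C=H$, then for every deterministic method some operator satisfying Conditions 3.1–3.3 gives*

$$\|Az^k\|>\varepsilon\quad\text{for all }k\le c_0\,\frac{L^2R^2}{\varepsilon^2}\log\frac M\varepsilon.$$

*In both cases the operator can be chosen Lipschitz continuous, with a constant depending on $\varepsilon$, and bounded by $M$ on all of $C$. Every solution of the resulting VI is a Minty solution.*

*Proof.* Identify $H$ with $X\oplus\ell_2$. The function

$$\chi_0(\zeta)=\min\{1,\,2\|\zeta-\xi\|^2/R^2\}$$

is $3/R$-Lipschitz. By Lemma 3.12, we can arrange that $\chi_0(U^*x^k)=1$ for all $k\le N$. It remains to choose $N$, $\varphi$ and $\chi$. Throughout, $c_0$ is taken sufficiently small; in particular $2\varepsilon\le M/2$.

**Case (i).** Take $C=D\times\ell_2$ and

$$N=\Big\lfloor\Big(\frac{LMR}{1024\Lambda\varepsilon^2}\Big)^2\Big\rfloor\ge1,\qquad\varphi\equiv\alpha:=\frac{32\Lambda\varepsilon^2}{\nu LR^2},\qquad\chi=\chi_0.$$

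The map $G=\alpha F$ is affine, with one-sided constant $\alpha\nu=32\Lambda\varepsilon^2/(LR^2)\le L/2$. This proves (a). Property (b) holds because $3/R\le L/(16\varepsilon)$. By (3.10),

$$\langle G\zeta,\zeta-\xi\rangle\ge\frac{\alpha\nu R^2}2\chi(\zeta)=\frac{16\Lambda\varepsilon^2}L\chi(\zeta),$$

which is (c).

For $x\in D$, Lemma 3.10 and the bounds $\omega\le R/\sqrt N$ and $1/\nu\le2N$ give

$$\|G(U^*x)\|\le8\omega\alpha\le\frac{512\Lambda\varepsilon^2\sqrt N}{LR}\le\frac M2.$$

Thus $\|A_U\|\le M$ on $C$. By (3.11), each of the first $N$ evaluation points has residual at least $2\varepsilon$.

**Case (ii).** Take $C=H$ and

$$\ell=\log\Big(1+\frac M{72\varepsilon}\Big),\qquad N=\Big\lfloor\frac{L^2R^2\ell}{512\Lambda\varepsilon^2}\Big\rfloor,\qquad\tau=\frac{96\varepsilon}L.$$

For small $c_0$ we have $\ell\ge\frac12\log(M/\varepsilon)\ge1$ and $N\ge3\ell$. Define

$$\varphi(t)=\frac L8\log\Big(1+\frac{4M}{L(t+\tau)}\Big),\qquad\chi(\zeta)=\chi_0(\zeta)\,\psi(\|F\zeta\|),$$

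where $\psi=1$ on $[0,\tau]$, $\psi=0$ on $[2\tau,\infty)$, and $\psi$ is affine in between. The function $\varphi$ is decreasing, $t\varphi(t)$ is increasing, and

$$t\varphi(t)\le\frac M2,\qquad t|\varphi'(t)|\le\frac L8,\qquad\varphi(0)\le\frac{3L\ell}8,\qquad\varphi(2\tau)=\frac{L\ell}8. \tag{3.13}$$

The first inequality gives $\|A_U\|\le M$ on $H$.

The map $G$ is continuously differentiable, with bounded derivative. Writing $t=\|F\zeta\|$, we have

$$\langle G'(\zeta)h,h\rangle=\nu\varphi(t)\|h\|^2+\frac{\varphi'(t)}t\,\langle F\zeta,(S+\nu I)h\rangle\,\langle F\zeta,h\rangle,$$

where the last term is zero if $t=0$. By (3.13) and $\nu\le1/N\le1/(3\ell)$, this is at most $(L/8+3L/8)\|h\|^2$. This proves (a).

The Lipschitz constant of $\chi$ is at most $3/R+3/\tau\le L/(16\varepsilon)$, which is (b).

If $\chi(\zeta)>0$, then $\|F\zeta\|<2\tau$, and (3.10) gives

$$\langle G\zeta,\zeta-\xi\rangle\ge\frac1{2N}\cdot\frac{L\ell}8\cdot\frac{R^2}2\chi(\zeta)\ge\frac{16\Lambda\varepsilon^2}L\chi(\zeta).$$

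If $\chi(\zeta)=0$, the inequality in (c) follows directly from (3.10). So (c) holds.

Consider one of the first $N$ evaluation points $z^k=(x^k,u^k)$, and put $t=\|F(U^*x^k)\|$. If $t\le\tau$, then $\chi(U^*x^k)=1$, and $\|A_Uz^k\|\ge2\varepsilon$. If $t>\tau$, then

$$\|A_Uz^k\|\ge t\varphi(t)\ge\tau\varphi(2\tau)=12\varepsilon\ell>\varepsilon.$$

In both cases $G$ and $W$ are Lipschitz continuous, and Lemma 3.11 supplies the remaining assertions. □

*Remark 3.14.* Theorems 3.5 and 3.13(i) agree in their dependence on each of $L$, $M$, $R$ and $\varepsilon$, and so do Theorems 3.9 and 3.13(ii). The lower bounds are not caused by discontinuities. The hard operators are Lipschitz continuous and belong to the generalized monotone class of [3], and only their one-sided constant is controlled by $L$.

We close the section with operators to which the upper bounds apply and the rates of [3] do not.

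*Example.* Let $0\in C$, let $J$ be a bounded skew-symmetric linear operator, and let $g:[0,\infty)\to(0,L]$ be nonincreasing. Define

$$Ax=g(\|x\|)\,x+Jx.$$

The function $h(t)=(L-g(t))t$ is nonnegative and nondecreasing. By the Cauchy–Schwarz inequality,

$$L\|x-y\|^2-\langle Ax-Ay,x-y\rangle\ge\big(h(\|x\|)-h(\|y\|)\big)\big(\|x\|-\|y\|\big)\ge0.$$

So $A$ is one-sided $L$-Lipschitz. The origin is a Minty solution, and $A$ is bounded on bounded sets, so Remark 3.4 applies. If $J=0$, then $A$ is pseudo-monotone, being a positive multiple of the identity at each point. Yet for $C=H$ the operator $A$ is discontinuous on every sphere of positive radius at which $g$ jumps, and these radii may be dense.

## 4. Conclusions

We determined the deterministic, dimension-free complexity of variational inequalities that have a Minty solution and a bounded operator satisfying the one-sided condition behind the Thong–Gibali line search. Compared with the extragradient bound for Lipschitz operators, the one-sided condition costs a factor of order $\log(M/\varepsilon)$ on the whole space and a factor of order $(M/\varepsilon)^2$ on the worst feasible set. In the second case Algorithm 1.1 is already optimal.

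Our lower bounds leave open whether full pseudo-monotonicity or randomization permits a faster method. They also leave open the complexity on particular feasible sets, such as balls and orthants.

## References

[1] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[2] Benyamini, Y., Sternfeld, Y.: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Am. Math. Soc. **88**, 439–445 (1983)

[3] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)

[4] Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)

[5] Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer, Berlin (1996)

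[6] Iusem, A.N.: An iterative algorithm for the variational inequality problem. Comput. Appl. Math. **13**, 103–114 (1994)

[7] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. i Mat. Metody **12**, 747–756 (1976)

[8] Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)

[9] Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

[10] Nowak, B.: On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary. Bull. Acad. Polon. Sci. Sér. Sci. Math. **27**, 861–864 (1979)

[11] Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)

[12] Reimann, H.M.: Ordinary differential equations and quasiconformal mappings. Invent. Math. **33**, 247–270 (1976)

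[13] Rudomanov, M., Fomin, I., Gasnikov, A.V., Stonyakin, F.S.: Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296 (2026)

[14] Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)

[15] Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)

[16] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

[17] Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
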